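# Completeness and Universality of Fractional Wavelet Scattering Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional wavelet scattering network (FrScatNet) inserts a chirp before every filter of the deep scattering network (DSN). It was designed for non-stationary textures, but its greater discriminating power has so far rested on experiments. This paper proves that the chirp makes the representation complete. We consider the continuous network with all depths and all fine scales, a Gaussian window, and inputs that lie between two positive constants. The wavelet must satisfy an explicit condition at its peak frequency, and this frequency must lie in the range of the chirp matrix. The condition holds for Morlet wavelets on the line and, with eight orientations, in the plane. Under these assumptions, linear combinations of the coefficients approximate every continuous function on any compact set of periodically extended images of mean one. Moreover, the expected coefficients distinguish any two laws of stationary ergodic textures. They also distinguish any two laws of periodically extended images of mean one, however non-stationary. No mixing or smoothness is assumed. These statements are false for the DSN with the same filters. The results are qualitative and give no bound on the required depth.**

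***Index Terms*—Wavelet scattering, fractional wavelet transform, scattering moments, non-stationary textures, universal approximation.**

## I. Introduction

The deep scattering network (DSN) of Mallat [1] alternates fixed wavelet filters with the complex modulus. It describes a random texture by the expected values of its outputs, and it classifies images by attaching a simple classifier to these outputs [2]. Liu *et al.* [3] replaced the wavelets with fractional wavelets and obtained the fractional wavelet scattering network (FrScatNet). They displayed two textures whose first-order coefficients nearly agree in the DSN but differ in the FrScatNet. Shi *et al.* [4] formulated a mathematical model of this network, studied its energy and stability, and argued that its translation-variant filters suit non-stationary textures. Invariance, stability, and energy have since been studied for the special affine Fourier transform as well [5].

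These works leave open the question that motivates the network: which textures can it tell apart? The question has two precise forms. Do the expected coefficients determine the law of a texture? Can a linear function of the coefficients approximate an arbitrary decision rule?

Existing results on the DSN do not answer either form. Scattering moments of orders one and two capture intermittency and self-similarity in several models [6]. Energy conservation is now known for very general Parseval filter banks [7], but it does not compare two different inputs. Wavelet phase retrieval [8], [9] recovers a single signal from its wavelet moduli, whereas an injective feature map may still have the same mean under two different laws. Morel *et al.* [10] use correlations between channels to capture further properties, such as time asymmetry. For the signature of a path, both forms of the question have positive answers after a normalization [11], because the signature features span an algebra. Scattering coefficients have no such product rule. We know of no published theorem that establishes either property for a scattering network with fixed wavelets.

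This paper establishes both properties for the FrScatNet. The network is that of [4], in the continuous domain and with all of its paths. Its window has a nowhere vanishing Fourier transform, its wavelet is *resolving* (Definition 1), and the peak frequency of the wavelet lies in the range of the chirp matrix. For inputs bounded between two positive constants, we obtain the following results.

1. Two stationary ergodic textures with the same expected coefficients have the same law. The same holds for arbitrary random images that are normalized to mean one and extended periodically (Theorem 4).
2. On any compact set of such images, linear readouts approximate every continuous function uniformly (Theorem 5).
3. Both statements fail without the chirp (Theorem 6). For planar Morlet filters with eight orientations, one of them along an axis, they hold at every angle except the one that gives the DSN (Corollary 1).

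The proof rests on an effect that the DSN lacks. Far from its center, the chirp carries a slowly varying positive signal into the passband of a very fine wavelet, so that a normalized layer is close to the identity. Many repetitions of one such layer solve a heat equation with a quadratic potential. This turns a rough input into an analytic function without losing information. Finitely many further layers then act as infinitesimal transformations, and their commutators produce every polynomial in the derivatives of the logarithm of that function.

Several tools are classical. The heat limit is a nonlinear product formula in the spirit of Chernoff [12]. Its uniform control uses backward heat weights, as in the monotonicity formula of Struwe [13]. The use of Lie derivatives and commutators comes from nonlinear control [14]. The passage from annihilating measures to approximation follows Cybenko [15].

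Section II fixes the setting. Section III analyzes the network far from the center of the chirp. Section IV proves completeness and universality, and Section V gives the comparison with the DSN. Section VI concludes the paper.

## II. Preliminaries

### A. Notation and Definitions

We write $\hat h(\xi)=\int h(x)e^{-\mathrm i\xi\cdot x}dx$, $D=-\mathrm i\nabla$, $\partial_v=v\cdot\nabla$, and $\Delta_b=\nabla^{\mathrm T}b\nabla$ for a symmetric matrix $b$. Further, $\tau_zf=f(\cdot+z)$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|f\|_{(M)}=\|\langle x\rangle^{-M}f\|_2$. The Schwartz space is $\mathcal S$, the centered ball of radius $R$ is $\mathbb B_R$, and $\Gamma\subset\mathbb R^d$ is a lattice of full rank. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

For $\kappa>1$, let $\mathcal F_\kappa$ be the set of measurable functions $f:\mathbb R^d\to[1/\kappa,\kappa]$. It is a Polish space in the topology of $L^2_{\rm loc}$. A *texture* is a random element of $\mathcal F_\kappa$. The *mean intensity* of $f$ is
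$$\bar f=\limsup_{n\to\infty}|\mathbb B_n|^{-1}\int_{\mathbb B_n}f .$$
A signed or unbounded real field can be brought into $\mathcal F_3$ by the invertible pointwise map $2+\tanh$.

### B. The Fractional Wavelet Scattering Transform

Fix $\alpha\in(0,\pi/2]^d$. Let $\Omega=\operatorname{diag}(\cot\alpha)$ be the chirp matrix, and put $\chi(x)=e^{\mathrm ix^{\mathrm T}\Omega x/2}$. The fractional convolution of [4] is
$$f*_\alpha h=\chi^{-1}\big((\chi f)*h\big)=\hat h(A)f,\qquad A=D+\Omega x. \tag{1}$$
The components of $A$ commute. For $\epsilon>0$, we have explicitly
$$\hat h(\epsilon A)f(x)=\int h(y)\,e^{-\mathrm i\epsilon y^{\mathrm T}\Omega x+\mathrm i\epsilon^2y^{\mathrm T}\Omega y/2}f(x-\epsilon y)\,dy. \tag{2}$$

Let $\psi\in\mathcal S$ have a real Fourier transform with $\hat\psi(0)=0$, and let $\mathbb G$ be a finite orthogonal group. For $\lambda=2^pr$ with $p\in\mathbb Z$ and $r\in\mathbb G$, put $\hat\psi_\lambda(\xi)=\hat\psi(2^pr^{-1}\xi)$. Fix $J\in\mathbb Z$ and a window $\phi\in L^1$, and put $\phi_J=2^{-dJ}\phi(2^{-J}\cdot)$. A path $l=(\lambda_1,\dots,\lambda_n)$ is a finite sequence of indices with scales at most $2^J$. The FrScatNet computes
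$$U^\alpha[l]f=\big|\cdots|f*_\alpha\psi_{\lambda_1}|\cdots*_\alpha\psi_{\lambda_n}\big|,\qquad S^\alpha[l]f=U^\alpha[l]f*_\alpha\phi_J, \tag{3}$$
with $U^\alpha[\emptyset]f=f$. The DSN is the case $\Omega=0$.

By dominated convergence, each coefficient $f\mapsto S^\alpha[l]f(t)$ is bounded and continuous on $\mathcal F_\kappa$. A *linear readout* is the real part of a finite complex linear combination of these coefficients.

### C. Resolving Wavelets

Suppose that $|\hat\psi|$ is largest at $\eta$. For each $\lambda=2^pr$ with $p\le0$ and $\hat\psi_\lambda(\eta)\ne0$, define
$$m_\lambda(\xi)=\hat\psi_\lambda(\eta+\xi)/\hat\psi_\lambda(\eta). \tag{4}$$
The *jet* $(a_\lambda,b_\lambda,c_\lambda)$ consists of the first, second, and third derivatives of $\log m_\lambda$ at $0$. In a polynomial $R(a,b,c)$, the entries of the symmetric tensors $a$, $b$, and $c$ are given the weights $1$, $2$, and $3$. Let $R_{ab}(a,b)$ denote the part of $R$ that is bilinear in $a$ and $b$.

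*Definition 1:* The wavelet $\psi$ is *resolving* if the following conditions hold.

- **(R1)** The maximum of $|\hat\psi|$ is attained only at $\eta$. At this point, $\hat\psi$ is positive and has a negative definite Hessian.
- **(R2)** If a real polynomial $R$ of weight at most $3$ vanishes at all the jets, then $R$ has no terms of weight below $3$, and $R_{ab}(\eta,\cdot)=0$.

The main example is the zero-mean Morlet wavelet
$$\psi(x)=\big(e^{\mathrm i\nu\cdot x}-e^{-\sigma^2|\nu|^2/2}\big)e^{-|x|^2/(2\sigma^2)},\qquad \sigma>0,\ \nu\ne0. \tag{5}$$

*Lemma 1:* (a) The wavelet (5) satisfies (R1), and $\eta$ is a positive multiple of $\nu$. It is resolving if the matrices $vv^{\mathrm T}$ with $v\in\mathbb G\nu$ and $v\cdot\nu\ne0$ span the symmetric matrices. This is always so for $d=1$. For $d=2$, it is so for every rotation group of order at least $5$.

(b) In any dimension, a wavelet satisfying (R1) becomes resolving after an arbitrarily small smooth perturbation of $\hat\psi$ near finitely many of the points $\eta/2,\eta/4,\dots$

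*Proof:* See Appendix A. ∎

### D. Some Facts of the Harmonic Oscillator

Let $m=m_{\rm Id}$ and $B=-\nabla^2m(0)$. By (R1), $m(0)=1$, $\nabla m(0)=0$, $|m|<1$ away from $0$, and $B$ is positive definite. For symmetric $b$, put
$$H_b=\tfrac12\big(x^{\mathrm T}\Omega b\Omega x-\Delta_b\big),\qquad H=H_B. \tag{6}$$
A linear change of variables turns $H$ into a sum of one-dimensional operators $\frac12(\omega^2x^2-\partial^2)$ with $\omega\ge0$. By Mehler's formula, the heat semigroup of such an operator sends $f$ to
$$(\cosh\omega t)^{-1/2}e^{-\omega x^2\tanh(\omega t)/2}\,(G*f)(x/\cosh\omega t), \tag{7}$$
where $G$ is the centered Gaussian density of variance $\tanh(\omega t)/\omega$. This variance is read as $t$ if $\omega=0$.

Hence $e^{-tH}$ has a strictly positive kernel for $t>0$, and it is uniformly bounded on $\mathcal S$ for $0\le t\le2$. Also, $e^{-H}$ maps $L^\infty$ injectively into the real-analytic functions.

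## III. The Network Far From the Center of the Chirp

### A. Reduction to Layers Close to the Identity

In Sections III and IV, we make the following standing assumption.

**(A)** The wavelet is resolving, $\eta$ lies in the range of $\Omega$, and $\hat\phi$ has no zeros.

The range condition is automatic when every $\alpha_j<\pi/2$. Since $\Omega\ge0$ and $\eta\ne0$, it implies $\eta^{\mathrm T}\Omega\eta>0$. No frame condition is needed.

Let $\epsilon$ tend to zero through powers of $2$, and choose $t_\epsilon$ with $\epsilon\Omega t_\epsilon=\eta$. It follows from (2) that
$$\tau_{t_\epsilon}U^\alpha[\epsilon\lambda]f=|\hat\psi_\lambda(\eta)|\;T_\lambda\tau_{t_\epsilon}f,\qquad T_\lambda g=|m_\lambda(\epsilon A)g|. \tag{8}$$
Thus every finite composition of the maps $T_\lambda$ is realized by the network near $t_\epsilon$, up to a positive factor. We abbreviate $K=m(\epsilon A)$, $Tg=|Kg|$, and $N=\epsilon^{-2}$.

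### B. Long Paths Smooth the Input

A family of functions $g=g_{\epsilon,f}$ is called *regular* if it has the following two properties, uniformly in $f\in\mathcal F_\kappa$. First,
$$|g(x)|\le C\epsilon^{-d/2}\langle x\rangle^d,\qquad x\in\mathbb R^d. \tag{9}$$
Second, on each ball and for all small $\epsilon$, the functions are smooth, bounded below by a positive constant, and bounded in every $C^k$.

*Theorem 1:* The family $T^Nf$ is regular. If $f_\epsilon\to f$ in $\mathcal F_\kappa$, then $T^Nf_\epsilon\to e^{-H}f$ in $C^k$ on every ball, for every $k$.

*Proof:* See Appendix B. ∎

*Remark 1:* The uniformity in $f$ is essential. We will divide combinations of coefficients by high powers of $\epsilon$ and then take expectations. Even a rare irregularity at scale $\epsilon$ could spoil this limit.

### C. Short Paths Generate All Differential Polynomials

For a positive smooth function $g$, write $u=\log g$. Let $\mathcal P$ be the algebra of real polynomials in $x$ and the variables $u_\beta$ with $|\beta|\ge1$. For $P\in\mathcal P$, put
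$$P[g]=g\cdot P\big(x,(\partial^\beta u)_\beta\big).$$
The quotient $P_\beta=\partial^\beta g/g$ is an element of $\mathcal P$, and $P_\beta[g]=\partial^\beta g$.

Let $g$ be a regular family. Since the kernel in (2) is a Schwartz function, (9) shows that the values of $g$ outside a neighborhood of a given ball contribute $O(\epsilon^n)$ on that ball, for every $n$ and in every $C^k$. Taylor expansion of $\chi g$ therefore gives
$$m_\lambda(\epsilon A)g\sim\sum_\beta\frac{\epsilon^{|\beta|}}{\beta!}\,\partial^\beta m_\lambda(0)\,A^\beta g.$$
It follows that $T_\lambda g$ is again regular, and that
$$\log T_\lambda g\sim u+\sum_{k\ge1}\epsilon^kF_k,\qquad P[T_\lambda g]\sim\sum_{k\ge0}\epsilon^k(\Phi_{\lambda,k}P)[g]. \tag{10}$$
Here $F_k\in\mathcal P$ depends on $\lambda$, the maps $\Phi_{\lambda,k}:\mathcal P\to\mathcal P$ are linear, and $\Phi_{\lambda,0}={\rm Id}$. These expansions hold locally in every $C^k$, uniformly in $f$.

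Regard $\Phi_\lambda=\sum_k\epsilon^k\Phi_{\lambda,k}$ as an operator on formal power series with coefficients in $\mathcal P$. Let $\mathcal M$ be the linear span of all series
$$\epsilon^k\,\Phi_{\lambda_1}\cdots\Phi_{\lambda_n}P_\beta,\qquad k,n,|\beta|\ge0. \tag{11}$$
The series (11) is the expansion of $\epsilon^k\partial^\beta T_{\lambda_n}\cdots T_{\lambda_1}g$. Let $\mathcal V$ consist of those $P\in\mathcal P$ for which $\mathcal M$ contains a series $\epsilon^kP+O(\epsilon^{k+1})$ for some $k$. It is a linear space, because $\mathcal M$ is closed under multiplication by $\epsilon$.

*Theorem 2:* The space $\mathcal V$ contains every polynomial in the variables $u_\beta$.

*Proof:* For $F\in\mathcal P$, let $Z_F$ differentiate $P[e^u]$ along the vector field $\dot u=F$. That is,
$$Z_FP=FP+\sum_\beta(\partial^\beta F)\frac{\partial P}{\partial u_\beta}, \tag{12}$$
where $\partial^\beta F$ is the total derivative. Let $\mathfrak A$ be the algebra of linear operators on $\mathcal P$ that map $\mathcal V$ into itself.

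*Step 1: The first three orders.* For $k\le3$, $F_k$ and $\Phi_{\lambda,k}$ are homogeneous polynomials of weight $k$ in the jet $(a,b,c)$. We claim that
$$F_1=a^{\mathrm T}\Omega x,\qquad F_2=-\tfrac12\partial_a^2u+\frac{H_bg}{g},\qquad (F_3)_{ab}=-\big(x^{\mathrm T}\Omega b\nabla\partial_a+a^{\mathrm T}\Omega b\nabla\big)u. \tag{13}$$
Apart from the term in $c$ and terms of order at least four, $m_\lambda(\xi)$ equals $(1+\frac12\xi^{\mathrm T}b\xi)e^{a\cdot\xi}$. As formal Taylor series, $e^{\epsilon a\cdot A}e^u=e^w$, where
$$w=u(x-\mathrm i\epsilon a)+\epsilon a^{\mathrm T}\Omega x-\tfrac{\mathrm i}2\epsilon^2a^{\mathrm T}\Omega a.$$
Moreover, $e^{-w}A^{\mathrm T}bAe^w=\zeta^{\mathrm T}b\zeta-\operatorname{tr}\big(b(\nabla^2w+\mathrm i\Omega)\big)$, where
$$\zeta=\Omega x-\mathrm i\nabla w=\Omega x-\mathrm i\nabla u-\epsilon(\nabla^2u+\mathrm i\Omega)a+O(\epsilon^2).$$
Taking the real part of $w+\frac12\epsilon^2e^{-w}A^{\mathrm T}bAe^w$ proves (13). Since $F_1$ does not depend on $u$, we also have
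$$\Phi_\lambda=\big({\rm Id}+\epsilon^2Z_{F_2}+\epsilon^3Z_{F_3}\big)\exp(\epsilon Z_{F_1})+O(\epsilon^4). \tag{14}$$

*Step 2: Separating the terms.* Consider the finite-dimensional space of polynomials $R$ of weight at most $3$. Let $\ell$ be a linear functional on this space of one of two types:

- $\ell$ depends only on the component of weight $k$, where $k\in\{1,2\}$;
- $\ell(R)=R_{ab}(\eta,b)$ for a fixed $b$, in which case we set $k=3$.

By (R2), $\ell$ annihilates every polynomial that vanishes at all the jets. Hence $\ell$ is a finite linear combination of evaluations at jets, with coefficients $\theta_\lambda$, say. Then
$$\sum_\lambda\theta_\lambda\Phi_\lambda=\epsilon^k\,\ell(\Phi_{\cdot,k})+O(\epsilon^4).$$
The left side preserves $\mathcal M$, so $\ell(\Phi_{\cdot,k})\in\mathfrak A$.

The case $k=1$ gives $Z_{a^{\mathrm T}\Omega x}\in\mathfrak A$ for every $a$. We then take $k=2$ and $k=3$ in turn, and subtract the products in (14) that are already known to lie in $\mathfrak A$. This shows that $Z_F\in\mathfrak A$ for
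$$F=\partial_a^2u,\qquad F=\frac{H_bg}{g},\qquad F=L_bu,\quad L_b=x^{\mathrm T}\Omega b\nabla\partial_\eta+\eta^{\mathrm T}\Omega b\nabla, \tag{15}$$
where the vector $a$ and the symmetric matrix $b$ are arbitrary.

*Step 3: Commutators.* For linear differential operators $L$ and $L'$ with polynomial coefficients, the chain rule gives
$$[Z_{Lg/g},Z_{L'g/g}]=Z_{[L',L]g/g}.$$
If they have no terms of order zero, it also gives $[Z_{Lu},Z_{L'u}]=Z_{[L',L]u}$. The operators of this second kind with $Z_{Lu}\in\mathfrak A$ therefore form a Lie algebra $\mathfrak L$.

By (15), $\mathfrak L$ contains every $\partial_a^2$ and every $L_b$. It also contains
$$L_{b,b'}=[H_b,H_{b'}]=x^{\mathrm T}\Omega(b\Omega b'-b'\Omega b)\nabla,$$
because $L_{b,b'}g/g=L_{b,b'}u$.

Let $\mathcal D_k$ be the span of the $\partial^\beta$ with $|\beta|=k$. We know that $\mathcal D_2\subset\mathfrak L$. Suppose that $\mathcal D_k\subset\mathfrak L$. Then $\mathfrak L$ contains
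$$[\partial_v^k,L_{vv^{\mathrm T}}]=k\,(v^{\mathrm T}\Omega v)\,\partial_v^k\partial_\eta .$$
The vectors with $v^{\mathrm T}\Omega v\ne0$ are dense, so their powers $\partial_v^k$ span $\mathcal D_k$. Hence $\mathcal D_k\partial_\eta\subset\mathfrak L$.

Next, let $v^{\mathrm T}\Omega\eta=0$, $b=\eta\eta^{\mathrm T}$, and $b'=v\eta^{\mathrm T}+\eta v^{\mathrm T}$. For $Q\in\mathcal D_k$,
$$[Q\partial_\eta,L_{b,b'}]=[Q,L_{b,b'}]\partial_\eta+(\eta^{\mathrm T}\Omega\eta)^2\,Q\partial_v,\qquad [Q,L_{b,b'}]\in\mathcal D_k .$$
Thus $Q\partial_v\in\mathfrak L$. These vectors $v$ and the vector $\eta$ span $\mathbb R^d$, so $\mathcal D_{k+1}\subset\mathfrak L$. By induction, $Z_{u_\beta}\in\mathfrak A$ whenever $|\beta|\ge2$.

*Step 4: All monomials.* Give each variable $u_\beta$ degree one. Then $P_{\beta_0}\in\mathcal V$ equals $(\nabla u)^{\beta_0}$ plus terms of lower degree. By (12), $Z_{u_\beta}$ is multiplication by $u_\beta$ plus an operator that preserves degree. For $|\beta_1|,\dots,|\beta_n|\ge2$, it follows that $\mathcal V$ contains
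$$Z_{u_{\beta_1}}\cdots Z_{u_{\beta_n}}P_{\beta_0}=u_{\beta_1}\cdots u_{\beta_n}(\nabla u)^{\beta_0}+\text{terms of lower degree}.$$
None of these terms involves $x$, and every monomial occurs as a leading term. Induction on the degree completes the proof. ∎

## IV. Completeness of Fractional Wavelet Scattering Networks

### A. Annihilating Measures

Every coefficient of the network is positively homogeneous in the input. The next theorem shows that, once lattice shifts of the input are allowed, this is the only restriction on what the coefficients capture.

Call $F:\bigcup_\kappa\mathcal F_\kappa\to\mathbb R$ a *homogeneous statistic* if it is bounded and Borel on each $\mathcal F_\kappa$, and $F(sf)=sF(f)$ for all $s>0$.

*Theorem 3:* Assume (A). Let $\mu$ be a finite signed Borel measure on $\mathcal F_\kappa$ such that
$$\int S^\alpha[l](\tau_zf)(t)\,d\mu(f)=0\quad\text{for all }l,\ t\in\mathbb R^d,\ z\in\Gamma. \tag{16}$$
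Then $\int F\,d\mu=0$ for every homogeneous statistic $F$. If $\mu$ is invariant under $\Gamma$, it suffices to assume (16) for $z=0$.

*Proof:* The last assertion is immediate from the first. For a nonempty path $l$, the function $V=\int U^\alpha[l]\tau_zf\,d\mu$ is bounded and continuous, and (16) says that $(\chi V)*\phi_J=0$. By Wiener's theorem [16, Ch. 9], the translates of an integrable function span a dense subspace of $L^1$ if its Fourier transform has no zeros. Hence $V=0$.

Choose $z_\epsilon\in\Gamma$ such that $y_\epsilon=t_\epsilon+z_\epsilon$ stays bounded, and pass to a subsequence along which $y_\epsilon\to y$. Put
$$g_{\epsilon,f}=T^N\tau_{y_\epsilon}f,\qquad Wf=e^{-H}\tau_yf.$$
By Theorem 1, the family $g_{\epsilon,f}$ is regular. For each $f$, it converges to $Wf$ locally with all derivatives.

Take $z=z_\epsilon$, and take the path that consists of $N$ copies of $\epsilon\,{\rm Id}$ followed by $\epsilon\lambda_1,\dots,\epsilon\lambda_n$. By (8), the identity $V=0$ becomes
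$$\int T_{\lambda_n}\cdots T_{\lambda_1}g_{\epsilon,f}(x)\,d\mu(f)=0,\qquad x\in\mathbb R^d.$$
Regularity allows us to differentiate under the integral at $x=0$ and to insert (10). For every series $\sum_k\epsilon^kQ_k$ in $\mathcal M$ and every $k'$, we obtain
$$\sum_{k\le k'}\epsilon^k\int Q_k[g_{\epsilon,f}](0)\,d\mu(f)=O(\epsilon^{k'+1}).$$
Consequently, $\int P[g_{\epsilon,f}](0)\,d\mu=O(\epsilon)$ for every $P\in\mathcal V$. Theorem 2 and dominated convergence now give
$$\int Wf(0)\,P(\Pi f)\,d\mu(f)=0,\qquad \Pi f=\big(\partial^\beta\log Wf(0)\big)_{|\beta|\ge1}, \tag{17}$$
for every polynomial $P$ in the variables $u_\beta$.

By (7), $Wf(0)$ lies between two positive constants on $\mathcal F_\kappa$, and each coordinate of $\Pi$ is bounded and continuous. Thus $\Pi$ takes values in a compact product of intervals. By the Stone–Weierstrass theorem, the image of the measure $Wf(0)\,d\mu(f)$ under $\Pi$ is zero. Therefore (17) holds with any bounded Borel function in place of $P$.

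It remains to express $F$ through $\Pi$. For a suitable $\kappa'$, the normalized inputs $f/Wf(0)$ lie in the Polish space
$$\mathcal F'=\{h\in\mathcal F_{\kappa'}:Wh(0)=1\}.$$
The map $\Pi$ is injective on $\mathcal F'$, because $Wh$ is analytic and $W$ is injective. By the Lusin–Souslin theorem [17, Sec. 15.A], a continuous injection between Polish spaces has a Borel image and a Borel inverse. Since $\Pi$ is unchanged by scaling,
$$F(f)=Wf(0)\,F\big(f/Wf(0)\big)=Wf(0)\,G(\Pi f)$$
for a bounded Borel function $G$. This proves the theorem. ∎

*Remark 2:* If $\phi$ is Gaussian, the left side of (16) is analytic in $t$. In Theorems 3–5, the output position $t$ may then be restricted to any nonempty open set.

### B. Identification of Textures

*Theorem 4:* Assume (A). Let $X$ and $Y$ be textures whose mean intensities $\bar X$ and $\bar Y$ are almost surely constant. If
$$\mathbb E\,S^\alpha[l](\tau_zX)(t)=\mathbb E\,S^\alpha[l](\tau_zY)(t)\quad\text{for all }l,\ t,\ z\in\Gamma, \tag{18}$$
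then $X$ and $Y$ have the same law. In each of the following cases, it suffices to assume (18) for $z=0$:

1. $X$ and $Y$ are stationary and ergodic;
2. $X$ and $Y$ are arbitrary $\Gamma$-periodic textures of mean intensity one.

*Proof:* Apply Theorem 3 to the difference of the two laws, with
$$F(f)=\bar f\,G(f/\bar f), \tag{19}$$
where $G$ is a bounded Borel function on $L^2_{\rm loc}$. The choice $G=1$ gives $\bar X=\bar Y$. A general $G$ then shows that $X/\bar X$ and $Y/\bar Y$ have the same law.

In both listed cases, the laws are invariant under $\Gamma$. In the first case, the mean intensities are constant by the ergodic theorem. ∎

*Remark 3:* In the second case, no stationarity is assumed within a period. Some normalization is unavoidable: multiplying a texture by an independent positive gain of mean one changes no expected coefficient.

### C. Universal Approximation

Let $\mathcal I\subset\mathcal F_\kappa$ be the closed set of $\Gamma$-periodic images of mean one.

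*Theorem 5:* Assume (A). For every compact set $\mathcal K\subset\mathcal I$, the linear readouts are dense in $C(\mathcal K)$. For every Borel probability measure $\mathbb P$ on $\mathcal I$, they are dense in $L^2(\mathbb P)$. Both spaces consist of real functions.

*Proof:* Suppose that one of the assertions fails. By the Hahn–Banach and Riesz theorems, some nonzero finite signed measure $\mu$ on $\mathcal I$ annihilates all linear readouts. It then annihilates the real and imaginary parts of every coefficient. It is also invariant under $\Gamma$, since $\Gamma$ fixes each point of $\mathcal I$.

Theorem 3 applies to (19), which equals $G$ on $\mathcal I$. Thus $\int G\,d\mu=0$ for every bounded Borel $G$. This gives $\mu=0$, a contradiction. ∎

*Remark 4:* It follows that any two disjoint compact classes in $\mathcal I$ are separated by the sign of a linear readout. Moreover, for any joint law of an image $X\in\mathcal I$ and a label $Y=\pm1$, such classifiers come arbitrarily close to the Bayes error. Indeed, the excess error is at most the $L^1$ distance from the readout to $\mathbb E[Y\mid X]$.

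## V. Comparison With the Conventional Scattering Network

The obstructions for the DSN are elementary. The reflection identity used below also appears in [10].

*Theorem 6:* Let $\Omega=0$. Then the conclusions of Theorems 4 and 5 fail for $\kappa=2$ and $\Gamma=\mathbb Z^d$. The first fails even among stationary ergodic textures.

*Proof:* Let $X$ be stationary with mean one, and let $l$ be a nonempty path. Since $\hat\psi(0)=0$, we have $U^\alpha[l](2-X)=U^\alpha[l]X$. Since $\hat\psi$ is real, the reflection $\check X=X(-\cdot)$ satisfies $U^\alpha[l]\check X(t)=U^\alpha[l]X(-t)$. Hence $X$, $2-X$, and $\check X$ have the same expected coefficients.

Let $X$ be a uniformly random translate of
$$f(x)=1+\tfrac14\cos(2\pi x_1)+\tfrac14\cos(4\pi x_1+\pi/4).$$
The phase of the second harmonic minus twice the phase of the first is invariant under translation. It equals $\pi/4$, $-3\pi/4$, and $-\pi/4$ for $f$, $2-f$, and $\check f$, respectively. The three ergodic laws therefore live on disjoint compact orbits. Every linear readout has the same average on these orbits, so readouts cannot approximate the indicator of one of them. ∎

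*Remark 5:* The loss can be much larger than these two symmetries. Suppose that $\hat\psi$ has compact support in an open half-space. By Lemma 1(b), resolving wavelets of this kind exist. For a large integer $q$, consider the images
$$1+\sum_{n\ge1}2^{-n-1}\cos(2\pi q^nx_1+\theta_n).$$
Each filter passes at most one of the frequencies $\pm2\pi q^ne_1$. Thus no DSN coefficient of positive order depends on any of the phases $\theta_n$. Under (A), Theorem 4 distinguishes the random translates of any two such images, unless the images are translates of each other.

The experiments of [4] use planar Morlet filters with eight orientations, a Gaussian window, and angles of which one component equals $\pi/2$. With the zero-mean wavelet (5), all such angles other than $(\pi/2,\pi/2)$ are covered.

*Corollary 1:* Let $\psi$ be the Morlet wavelet (5), and let $\phi$ be Gaussian. Suppose that $d=1$, or that $d=2$, $\mathbb G$ is the rotation group of order eight, and $\nu$ lies on a coordinate axis. Then the conclusions of Theorems 4 and 5 hold for all $\kappa$ and $\Gamma$ if and only if $\alpha\ne(\pi/2,\dots,\pi/2)$.

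*Proof:* If $\Omega\ne0$, its range contains a coordinate axis. In the plane, we may replace $\psi$ with its quarter turn, which generates the same filters. We may therefore assume that $\eta$ lies on this axis, and (A) follows from Lemma 1. The converse is Theorem 6. ∎

## VI. Conclusion

Under (A), one fixed chirp and one fixed wavelet give a complete representation of positive bounded inputs. The expected coefficients identify stationary ergodic textures and normalized periodic random images, and linear readouts are universal on compact sets of such images. The conventional network has neither property.

The proof uses arbitrarily deep paths and arbitrarily fine scales. These paths repeat one filter many times, so they are among those that the fast algorithm of [4] discards. We make no claim for sampled or truncated networks, and the depth and readout weights needed for a given accuracy remain to be estimated.

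## Appendix A: Proof of Lemma 1

(a) Up to a positive factor,
$$\hat\psi(\xi)=e^{-\sigma^2|\xi|^2/2}\big(e^{\sigma^2\nu\cdot\xi}-1\big).$$
If $\nu\cdot\xi<0$, then $|\hat\psi(\xi)|<\hat\psi(-\xi)$. On the half-space $\nu\cdot\xi>0$, the Hessian of $\log\hat\psi$ is at most $-\sigma^2I$. This proves (R1). A component of $\xi$ orthogonal to $\nu$ only decreases $|\hat\psi|$, so $\eta$ is a positive multiple of $\nu$.

Fix $r\in\mathbb G$ such that $v=\sigma^2r\nu$ satisfies $v\cdot\eta\ne0$. For $\lambda=sr$ with $s=1,\frac12,\frac14,\dots$, we have
$$m_\lambda(\xi)=e^{-\sigma^2s^2(\eta\cdot\xi+|\xi|^2/2)}\big(1+p\,(e^{sv\cdot\xi}-1)\big),\qquad p=p(s)=\frac1{1-e^{-sv\cdot\eta}}.$$
The jet is therefore
$$a=spv-\sigma^2s^2\eta,\qquad b=s^2\big(p(1-p)vv^{\mathrm T}-\sigma^2I\big),\qquad c=s^3p(1-p)(1-2p)\,v^{\otimes3}. \tag{A.1}$$

Suppose that $R$ has weight at most $3$ and vanishes at all the jets. Substituting (A.1) gives a polynomial $\tilde R(s,p)$. The function $\tilde R(s,p(s))$ is meromorphic on $\mathbb C$, and its zeros accumulate at $0$. It is thus identically zero. Since $p(s)$ takes every value other than $0$ and $1$ infinitely often, $\tilde R$ is the zero polynomial.

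We now compare coefficients, for every admissible $v$.

- The coefficient of $s^0$ shows that $R$ has no constant term.
- The coefficient of $sp$ shows that the linear form in $a$ vanishes at $v$. These vectors span $\mathbb R^d$, so the form is zero.
- Write the component of weight $2$ as $a^{\mathrm T}Qa+\operatorname{tr}(Q'b)$, with $Q$ and $Q'$ symmetric. The coefficients of $s^2p$ and $s^2p^2$ give $v^{\mathrm T}Q'v=v^{\mathrm T}Qv=0$. By the spanning hypothesis, $Q=Q'=0$.
- The coefficient of $s^4p$ is now $-\sigma^2R_{ab}(\eta,vv^{\mathrm T})$. By the spanning hypothesis, $R_{ab}(\eta,\cdot)=0$.

This is (R2). In the plane, the matrices $vv^{\mathrm T}$ of any three pairwise non-parallel vectors span the symmetric matrices. A rotation group of order at least $5$ provides three such vectors that are not orthogonal to $\nu$.

(b) Let $R_1,\dots,R_n$ be a basis of the polynomials of weight at most $3$. By linear independence, $\det[R_j(a_k,b_k,c_k)]_{j,k\le n}$ is a nonzero polynomial in $n$ jets.

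First perturb $\hat\psi$ so that it does not vanish at $\eta/2,\dots,\eta/2^n$. The jets of the corresponding filters can then be varied independently, so a further small perturbation makes the determinant nonzero. Only $R=0$ then vanishes at all the jets. Small perturbations with compact support away from $0$ and $\eta$ preserve (R1) and the zero mean. ∎

## Appendix B: Proof of Theorem 1

Constants in this appendix never depend on $\epsilon$ or on $f\in\mathcal F_\kappa$. We first prove three lemmas.

*Lemma 2:* Let $t\ge1$. Let $w>0$ satisfy $|\partial^\beta w|\le C_0t^{-|\beta|/2}w$ for $|\beta|\le3$, and $w(x)\le C_0\langle x-y\rangle^{C_0}w(y)$ for all $x,y$. Write $\|v\|_w^2=\int w|v|^2$. For complex $v$,
$$\|m(D)v\|_w^2+c_0\|\nabla m(D)v\|_w^2\le\int\big(w+\tfrac12\Delta_Bw+Ct^{-3/2}w\big)|v|^2, \tag{B.1}$$
where $c_0$ and $C$ depend only on $m$ and $C_0$.

*Proof:* Let $\mathcal S_+$ consist of the real Schwartz functions plus real constants. For $q\in\mathcal S_+$, the operator $q(D)$ is convolution with a measure whose absolute moments are all finite. It is therefore bounded for $\|\cdot\|_w$. By density, we may assume that $v\in\mathcal S$.

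By the Morse lemma, $1-m^2=y_1^2+\dots+y_d^2$ in suitable coordinates near $0$. Choose smooth $\vartheta_1,\vartheta_2\ge0$ with $\vartheta_1^2+\vartheta_2^2=1$, such that $\vartheta_1$ equals $1$ near $0$ and has compact support in this chart. Put
$$q_0=m,\qquad q_j=\vartheta_1y_j\ \ (1\le j\le d),\qquad q_{d+1}=\vartheta_2\sqrt{1-m^2}.$$
These functions lie in $\mathcal S_+$, and their squares sum to $1$. Let $\mathcal E=\sum_{j\ge1}\|q_j(D)v\|_w^2$.

Every $q\in\mathcal S_+$ with $q(0)=0$ is a combination of $q_1,\dots,q_{d+1}$ with coefficients in $\mathcal S_+$. Near $0$, this follows from Taylor's formula in the coordinates $y_j$. Away from $0$, it follows by dividing by $\sum_{j\ge1}q_j^2$. For such $q$, we thus have
$$\|q(D)v\|_w^2\le C\mathcal E. \tag{B.2}$$

Next, write $\|q_j(D)v\|_w^2=\langle q_j(D)(wh),v\rangle$ with $h=q_j(D)v$. Expanding $w(x-y)$ inside the convolution gives
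$$q_j(D)(wh)=w\,q_j(D)h-\mathrm i\nabla w\cdot(\nabla q_j)(D)h-\tfrac12\operatorname{tr}\big(\nabla^2w\,(\nabla^2q_j)(D)\big)h+w\,e_j,$$
where $\|e_j\|_w\le Ct^{-3/2}\|v\|_w$. Sum over $j$, and use $\sum q_j\nabla q_j=0$. With $G=-\sum q_j\nabla^2q_j$, we find
$$\|m(D)v\|_w^2+\mathcal E=\|v\|_w^2+\tfrac12\big\langle\operatorname{tr}\big(\nabla^2w\,G(D)\big)v,v\big\rangle+O(t^{-3/2})\|v\|_w^2 .$$
Now $G(0)=B$. By (B.2), replacing $G(D)$ with $B$ costs at most
$$Ct^{-1}\mathcal E^{1/2}\|v\|_w\le\tfrac12\mathcal E+Ct^{-2}\|v\|_w^2.$$
Finally, (B.2) with $q=\xi_jm$ bounds $\|\nabla m(D)v\|_w^2$ by $C\mathcal E$. ∎

We have $|Kv|=|m(\epsilon D)(\chi v)|$ and $|\chi|=1$, and the modulus does not increase the length of a gradient. After rescaling, Lemma 2 with $w=\langle\epsilon x\rangle^{-2M}$ and $t=\epsilon^{-2}$ yields
$$\|Kv\|_{(M)}^2+c_0\epsilon^2\big\|\nabla|Kv|\big\|_{(M)}^2\le(1+C\epsilon^2)\|v\|_{(M)}^2. \tag{B.3}$$
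The next lemma converts a mean-square error into a pointwise error, with an arbitrarily small loss in the exponent.

*Lemma 3:* Let $\delta,\theta,R>0$, and let $M\ge\max\{d,(d+2)^2/(16\delta)\}$. Suppose that $\theta N\le n_1\le N$, and that $|e_{n+1}|\le|Ke_n|+r$ pointwise for $0\le n<n_1$, where $r\ge0$ is a constant. Then
$$\sup_{\mathbb B_R}|e_{n_1}|\le C\epsilon^{-\delta}\big(\|e_0\|_{(M)}+Nr\big). \tag{B.4}$$

*Proof:* Rescale space so that $m(\epsilon D)$ becomes $m(D)$, and let $x_0$ be the rescaled point at which $e_{n_1}$ is to be estimated. For $t\ge1$, put
$$w_t(x)=t^{-d/2}(1+y)^{-M},\qquad y=\frac{(x-x_0)^{\mathrm T}B^{-1}(x-x_0)}{2Mt}.$$
These weights satisfy the hypotheses of Lemma 2 with a common $C_0$, and their integral is finite and independent of $t$. With $z=y/(1+y)$, differentiation gives
$$t\,\frac{\frac12\Delta_Bw_t-\partial_tw_t}{w_t}=\frac d2z+z(1-z)-Mz^2\le\frac{(d+2)^2}{16M}\le\delta.$$
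Also, $w_{t+1}=w_t+\partial_tw_t+O(t^{-2})w_t$ and $w_t=(1+O(t^{-1}))w_{t+1}$. Hence (B.1) implies
$$\|m(D)v\|_{w_t}^2\le\big(1+\delta/t+Ct^{-3/2}\big)\|v\|_{w_{t+1}}^2 .$$
The product of these factors over $1\le t\le N$ is at most $CN^\delta=C\epsilon^{-2\delta}$.

Measure $e_n$ with the weight $w_{n_1-n}$. The chirp does not affect this norm, and the constant $r$ adds at most $Cr$ at each step. Thus
$$\|e_{n_1-1}\|_{w_1}\le C\epsilon^{-\delta}\big(\|e_0\|_{w_{n_1}}+Nr\big).$$
By the Cauchy–Schwarz inequality, $|e_{n_1}(x_0)|\le C\|e_{n_1-1}\|_{w_1}+r$. In the original variables, the measure $w_{n_1}dx$ has its center in $\mathbb B_R$ and width comparable to one. It is therefore at most $C\langle x\rangle^{-2M}dx$, and (B.4) follows. ∎

*Lemma 4:* There is a continuous norm $\|\cdot\|_*$ on $\mathcal S$ with the following property. If $0\le h\in\mathcal S$, $h_t=e^{-tH}h$, and $0\le t\le1$, then
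$$\|Th_t-h_{t+\epsilon^2}\|_\infty+\big\|\langle x\rangle^d(\operatorname{Re}Kh_t-h_{t+\epsilon^2})\big\|_2\le\epsilon^3\|h\|_*. \tag{B.5}$$

*Proof:* The multipliers $\epsilon^{-3}\big(m(\epsilon\xi)-1+\frac12\epsilon^2\xi^{\mathrm T}B\xi\big)$ and their derivatives are polynomially bounded, uniformly in $\epsilon$. Moreover,
$$\tfrac12A^{\mathrm T}BA=H-\mathrm iY,\qquad Y=x^{\mathrm T}\Omega B\nabla+\tfrac12\operatorname{tr}(B\Omega).$$
With $s=t+\epsilon^2$, it follows that
$$Kh_t=h_s+\mathrm i\epsilon^2Yh_s+O(\epsilon^3).$$
Each Schwartz seminorm of the remainder is at most $\epsilon^3$ times a fixed seminorm of $h$. This bounds the second term in (B.5).

Glaeser's inequality [18] states that $|\nabla F|^2\le2\|\nabla^2F\|_\infty F$ for a nonnegative $C^2$ function $F$ on $\mathbb R^d$. Applied to $F=\langle x\rangle^2h_s$, it gives $(Yh_s)^2\le C\|h\|_*h_s$ for a sufficiently strong norm $\|\cdot\|_*$. Consequently,
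$$0\le|h_s+\mathrm i\epsilon^2Yh_s|-h_s\le C\epsilon^4\|h\|_*.$$
This bounds the first term, after the norm is enlarged by a constant factor. ∎

We now prove the theorem. Put $g_n=T^nf$.

*Step 1: Global bounds.* Let $M\ge d$ and $n\le N$. Iterating and summing (B.3) gives
$$\|g_n\|_{(M)}\le C,\qquad \frac1N\sum_{j=1}^N\|\nabla g_j\|_{(M)}^2\le C. \tag{B.6}$$
By (2) and the Cauchy–Schwarz inequality, every $g_n$ satisfies (9).

Fix $0\le\varphi\in C_c^\infty(\mathbb B_1)$ with integral one, and put $\varphi_t=e^{-tH}\varphi$. Since $K$ is symmetric, (B.5) and (B.6) give
$$\langle g_{n+1},\varphi_t\rangle\ge\operatorname{Re}\langle Kg_n,\varphi_t\rangle=\langle g_n,\operatorname{Re}K\varphi_t\rangle\ge\langle g_n,\varphi_{t+\epsilon^2}\rangle-C\epsilon^3.$$
Hence $\langle g_n,\varphi\rangle\ge\kappa^{-1}\int\varphi_{n\epsilon^2}-C\epsilon$. For small $\epsilon$, it follows that
$$\int_{\mathbb B_1}g_n\ge c_0,\qquad n\le N. \tag{B.7}$$

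*Step 2: Pointwise comparison with a smooth solution.* Let $\vartheta\in C_c^\infty$ take values in $[0,1]$ and equal $1$ on $\mathbb B_1$. For $n_0\le N$ and small $\rho$, put
$$h(x)=\vartheta(\rho x)\,\big(g_{n_0}*\rho^{-d}\varphi(\cdot/\rho)\big)(x).$$
The bound $\|g_{n_0}\|_{(d)}\le C$ gives $\|h\|_*\le C\rho^{-L}$, where $L>0$ depends only on $d$ and the norm $\|\cdot\|_*$.

We choose the parameters in the following order. Put $\gamma=1/(2L+2)$ and $\rho=\epsilon^{2\gamma}$. Take $M\ge d+1$ large enough for Lemma 3 with $\delta=\gamma$. Then use (B.6) to choose $1\le n_0\le N/4$ with $\|\nabla g_{n_0}\|_{(M)}\le C$.

The gradient bound controls the error of mollification, and the bound on $\|g_{n_0}\|_{(M-1)}$ controls the error of truncation. Thus $\|g_{n_0}-h\|_{(M)}\le C\rho$. By (B.5), the differences $e_n=g_{n_0+n}-h_{n\epsilon^2}$ satisfy
$$|e_{n+1}|\le|Ke_n|+C\epsilon^3\rho^{-L},\qquad N\epsilon^3\rho^{-L}=\rho.$$

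Call a set $\{(n,x):\theta N\le n\le N,\ |x|\le R\}$ with $1/4<\theta<1$ a *cylinder*. Put $\tilde g_n=h_{(n-n_0)\epsilon^2}$. Lemma 3 shows that
$$|g_n-\tilde g_n|\le C\epsilon^\gamma\quad\text{on every cylinder}. \tag{B.8}$$
We have $h\ge0$ and $\|h\|_{(d)}\le C$, and (B.7) gives $\int_{\mathbb B_2}h\ge c_0$. On a cylinder, the time $(n-n_0)\epsilon^2$ is at least $\theta-1/4$. By (7), $\tilde g_n$ is therefore bounded in every $C^k$ there, and it is bounded below by a positive constant.

*Step 3: Higher derivatives.* Let $|F|_k$ denote the supremum, over a cylinder, of the spatial derivatives of $F_n$ of order at most $k$. In each inequality below, the right side is taken over a larger cylinder than the left side. A fixed smooth cutoff separates off the values outside the larger ball. By (9), they contribute less than any power of $\epsilon$, and we absorb them using $|g|_k\ge c_0$.

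By (B.8), $Kg_n=\tilde g_n+O(\epsilon^\gamma)$ on each cylinder. For small $\epsilon$, the function $Kg_n$ is thus bounded, $\operatorname{Re}Kg_n\ge c_0$, and $I_n=\operatorname{Im}Kg_n$ is $O(\epsilon^\gamma)$. In particular, $g_{n+1}=|Kg_n|$ is smooth there, and differentiating the kernel gives the crude bound
$$|g|_k\le C\epsilon^{-k}. \tag{B.9}$$

The kernel of $m(D)$ has integral one and vanishing first moments. Taylor expansion in (2) therefore gives
$$\begin{aligned}|Kg-m(\epsilon D)g|_k&\le C\min\{\epsilon|g|_k,\ \epsilon^2|g|_{k+1}\},\\ |I|_k\le|Kg-g|_k&\le C\min\{|g|_k,\ \epsilon^2|g|_{k+2}\}.\end{aligned} \tag{B.10}$$
The nonlinear part of a layer is
$$\mathcal N_n=|Kg_n|-\operatorname{Re}Kg_n=\frac{I_n^2}{|Kg_n|+\operatorname{Re}Kg_n}.$$
We use three standard inequalities on balls [19, App. A]:

- $|F|_j\le C|F|_0^{1-j/k}|F|_k^{j/k}$ for $0\le j\le k$;
- $|FG|_k\le C(|F|_0|G|_k+|F|_k|G|_0)$;
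- $|\Theta(F)|_k\le C(1+|F|_k)$, if $F$ takes values in a fixed compact set near which $\Theta$ is smooth.

They give $|\mathcal N|_k\le C(|I|_0|I|_k+|I|_0^2|g|_k)$ and $|g|_2|g|_k\le C|g|_{k+2}$. Together with (B.10) and $|I|_0\le C\epsilon^\gamma$, this yields
$$|\mathcal N|_k\le C\epsilon^\gamma\min\{|g|_k,\ \epsilon^2|g|_{k+2}\}.$$

Let $m_e$ be the even part of $m$, and put $E=m_e(\epsilon D)$. For real $g$, we have $Eg=\operatorname{Re}m(\epsilon D)g$. The remainder $R_n=g_{n+1}-Eg_n$ thus satisfies (9) and
$$|R|_{k+2}\le C\epsilon^\gamma|g|_{k+2},\qquad |R|_k\le C\epsilon^2\big(|g|_{k+1}+\epsilon^\gamma|g|_{k+2}\big). \tag{B.11}$$

By (R1), $|m_e(\xi)|\le(1+c_0|\xi|^2)^{-1}$, and $\nabla m_e(0)=0$. The chain rule then shows that the functions $m_e(\xi/\sqrt j)^j$ with $j\ge1$ form a bounded set in $\mathcal S$. Hence $E^j$ has a uniformly Schwartz kernel of width $\epsilon\sqrt j$. Each derivative placed on this kernel costs a factor $C(\epsilon\sqrt j)^{-1}$.

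Fix $0<\delta'<1$, and put $n'=\lfloor\epsilon^{2\delta'-2}\rfloor$. Then $n'=o(N)$, and all the kernels in
$$g_n=E^{n'}g_{n-n'}+R_{n-1}+\sum_{j=1}^{n'-1}E^jR_{n-1-j}$$
have width at most $\epsilon^{\delta'}$. The localization above therefore still applies. Place all derivatives on the kernel in the first term, and two derivatives on each kernel in the sum. By (B.11),
$$|g|_{k+2}\le C\epsilon^{-\delta'(k+2)}+C\log(1/\epsilon)\big(|g|_{k+1}+\epsilon^\gamma|g|_{k+2}\big). \tag{B.12}$$

Let $s_k$ be the infimum of those $s$ for which $|g|_k=O(\epsilon^{-s})$ on every cylinder, uniformly in $f$. By (B.9), $0\le s_k\le k$. By (B.12),
$$s_{k+2}\le\max\{\delta'(k+2),\ s_{k+1},\ s_{k+2}-\gamma\}.$$
Letting $\delta'\to0$ gives $s_{k+2}\le s_{k+1}$. Thus $s_k\le1$ for all $k$, and in particular $|g-\tilde g|_{k'}=O(\epsilon^{-2})$ for every $k'$. Interpolating with (B.8), we obtain
$$|g-\tilde g|_k\le C\epsilon^{\gamma(1-k/k')-2k/k'}.$$
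For large $k'$, the right side tends to zero. Together with Steps 1 and 2, this proves that $g_N$ is a regular family.

*Step 4: The limit.* Since $|Tv-Tv'|\le|K(v-v')|$, (B.3) shows that the maps $T^n$ with $n\le N$ are uniformly Lipschitz for $\|\cdot\|_{(d)}$. For any $0\le h\in C_c^\infty$, summing (B.5) over the $N$ layers then gives $\|T^Nh-e^{-H}h\|_{(d)}\le C\epsilon\|h\|_*$. By (7), it follows that
$$\|T^Nf_\epsilon-e^{-H}f\|_{L^2(\mathbb B_R)}\le C\big(\|f_\epsilon-h\|_{(d)}+\epsilon\|h\|_*+\|h-f\|_{(d)}\big).$$
Convergence in $\mathcal F_\kappa$ implies convergence for $\|\cdot\|_{(d)}$. Let $\epsilon\to0$, and then let $h\to f$ in this norm. We obtain convergence in $L^2(\mathbb B_R)$. Regularity and the Arzelà–Ascoli theorem improve it to convergence in every $C^k$. ∎
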